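# Auction Design under Unknown Beliefs: First-Price Gains with a Second-Price Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.**
**Problem definition:** Bidders' mistakes about their rivals can raise auction receipts. Tailored payment rules require the seller to know those mistakes, and a first-price auction can lose heavily when bidders underestimate competition. We ask what a seller can gain without knowing beliefs and without risking any expected revenue.

**Methodology/results:** Private values are independent draws from a known positive continuous density on a bounded interval. Beliefs may be wrong but contain no real information about rivals. We construct a hybrid auction for identical units and unit-demand buyers in which each buyer submits two numbers. For all beliefs and all undominated play, it earns at least the expected revenue of the second-price auction with the same reserve. Only winners pay, and never more than their values. For every common, positive, continuous belief kernel with monotone likelihood ratios, it has a symmetric monotone equilibrium. Every such equilibrium also earns at least the first-price revenue under the same beliefs. For one unit and $m$ buyers, a different auction with the same second-price guarantee captures a fraction $1-O(m^{-1/2})$ of the premium available to a seller who knows beliefs and respects statewise participation. This requires that buyers best respond to some undominated rival play, and that high-value buyers regard rivals as independent draws from a law bounded away from the truth, with density bounded below.

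**Managerial implications:** In these environments, an operator who knows the value distribution need not estimate bidders' beliefs to profit from their errors.

**Keywords:** auctions; subjective beliefs; robust mechanism design; undominated strategies; revenue management

## 1. Introduction

A seller who suspects that bidders misjudge their competition must still choose a format. Second price is immune to the mistake and gains nothing from it. First price gains when bidders overestimate competition. When they underestimate it, first price can lose nearly all of its revenue.

Lu and Zhang (2026) show that a seller who knows the mistake can sometimes beat both formats by choosing the states in which buyers receive their rent. Their designs take the belief kernel as an input and are evaluated at a selected equilibrium. They leave open what a fixed rule can deliver when beliefs are unknown.

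We retain their known value distribution, statewise participation, and no-subsidy restriction, but give the seller no information about beliefs. We call an auction *safe* if it respects these payment restrictions and earns at least second-price expected revenue whenever buyers avoid dominated actions. For a regular distribution and the optimal reserve, this guarantee is Myerson's optimal revenue. No mechanism with voluntary participation can promise more in equilibrium, because beliefs might be correct. The question is how much of the gain from wrong beliefs is compatible with it.

*First, one safe auction earns at least as much as both standard formats.* Each buyer submits a firm bid, as in first price, and may keep competing at second-price terms if that bid falls short. Firm bids are converted into ranks at objectively fair odds. The auction is safe under arbitrary private beliefs (Theorem 1). Under any common, positive, continuous kernel with monotone likelihood ratios, symmetric monotone equilibria exist. In each, a winner of *every* value pays, in objective expectation, at least the larger of her first-price and second-price payments (Theorem 2). The kernel may overstate competition, understate it, or do both at different values.

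*Second, in thick single-unit markets a safe auction nearly matches an informed seller.* Suppose high-value buyers regard rivals as independent draws from a law that stays bounded away from the truth and has density bounded below. A second safe auction then leaves a shortfall of $O(m^{-3/2})$ from total efficient surplus, whereas second price leaves one of order $1/m$ (Theorem 3). Buyers need only best respond to some undominated rival play.

*Third, small errors can be used safely as well.* With one unit and at least three buyers, a third safe auction strictly beats second price under the same behavioral assumption. It does so for every positive continuous kernel under which some buyer misjudges the relative frequencies of lower values, with values below the reserve pooled (Theorem 4).

Each auction depends only on the value distribution, the market size, and the reserve. We do not claim that any of them is optimal among safe auctions at a fixed market size.

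### 1.1. Related Literature and Positioning

Chung and Ely (2007) and Yamashita (2015) give conditions under which dominant-strategy auctions are optimal in the worst case over beliefs or undominated strategies. Bachrach et al. (2026) give a related foundation under distributional uncertainty. Our auctions keep the worst case and improve on other cases, in the spirit of the dominance criterion of Börgers et al. (2024).

It is known that a dominant-strategy auction can be weakly dominated. Börgers (2017) shows this with side bets. Li and Dworczak (2021) and Mukherjee et al. (2024) improve on simple mechanisms when agents only avoid dominated strategies. Closest in aim, Chen and Micali (2015) use bidders' possibly wrong beliefs to approach a benchmark at least as high as the second-highest value. That benchmark uses only what bidders are certain of, so it equals the second-highest value under full-support beliefs. Our contribution concerns how much can be gained from full-support beliefs when only winners pay and none pays above her value: the whole first-price premium, and asymptotically the whole informed premium.

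Gagnon-Bartsch et al. (2021) show that taste projection favors first price over second price. Crémer and McLean (1988) and Fu et al. (2018) use known beliefs in contingent payments, under interim and ex post participation respectively. Section 4 takes the idea of relocating rent from Lu and Zhang (2026), and the idea of screening beliefs through optional bets from Eliaz and Spiegler (2008).

Viewing a fixed price as insurance is familiar from auctions with risk aversion (Maskin and Riley 1984, Hidvégi et al. 2006). Other combinations of formats include Anglo-Dutch auctions (Levin and Ye 2008) and soft floors (Zeithammer 2019). Our proofs adapt reduced-form counting (Border 1991), the linkage argument (Milgrom and Weber 1982), and the single-crossing approach to existence (Athey 2001).

**Roadmap.** Section 2 defines safety. Section 3 analyzes the hybrid auction, and Section 4 treats thick markets and small errors. Section 5 concludes. All proofs are in the appendix.

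**Notation.** Hats mark subjective quantities, $a^+=\max\{a,0\}$, and $\mathbf 1$ is an indicator.

## 2. Environment, Behavior, and the Safety Criterion

A seller offers $k$ identical units to $m>k\ge1$ risk-neutral buyers who each want one. Values are independent with distribution $G$ and a positive continuous density $g$ on $[\underline s,\bar s]\subset[0,\infty)$. Fix a reserve $r\in[\underline s,\bar s)$. For $k>1$, "second price" means the $(k+1)$st-price auction and "first price" means pay-as-bid.

**The benchmark.** Let $H$, with density $h$, be the distribution of the $k$th highest of $m-1$ values. A buyer's *threshold value* $\tau$ is the larger of $r$ and the $k$th highest rival value. Define $\beta(r)=r$ and
$$
\beta(x)=\mathsf E[\tau\mid\tau\le x]=x-\int_r^x\frac{H(t)}{H(x)}\,dt,\qquad r<x\le\bar s. \tag{1}
$$
Extend $\beta$ with slope one up to the point $\bar x$ at which $\beta(\bar x)=\bar s$. Then $\beta$ is continuous and strictly increasing, and $\beta(x)<x$ for $x>r$. Second-price revenue is
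$$
U^{SPA}=m\int_r^{\bar s}\beta(s)H(s)g(s)\,ds .
$$
If $s-(1-G(s))/g(s)$ is increasing and $r$ is the monopoly reserve, this is the optimal revenue under correct beliefs (Myerson 1981, Maskin and Riley 1989).

**Behavior.** A *play* assigns to each buyer a possibly random action at each value. The value–action pairs are independent across buyers. Beliefs can therefore be private, heterogeneous, and arbitrarily wrong, but buyers neither observe real signals about their rivals nor collude. A play is *admissible* if, almost surely, no buyer's action is weakly dominated at her value by another pure action.

**Definition 1 (Safety).** An auction is *safe* if, in every admissible play, only winners pay, each price lies between $r$ and the winner's value almost surely, and objective expected revenue is at least $U^{SPA}$.

**Beliefs.** To measure gains we need to describe beliefs. A *kernel* is a positive continuous function $\hat g(t\mid s)$ on $[\underline s,\bar s]^2$ that is a density in $t$. A buyer of value $s$ regards rival values as independent draws from it. The kernel is *affiliated* if $\hat g(t\mid s')/\hat g(t\mid s)$ is nondecreasing in $t$ whenever $s'>s$. Every kernel that does not depend on $s$ is affiliated.

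In a *subjective equilibrium*, as in Lu and Zhang (2026), each buyer best responds under her own belief to the rivals' actual strategies. Section 4 needs less. A play is *consistent* if it is admissible and each buyer best responds to some conjecture in which rival values follow her belief and rival actions are undominated. These conjectures may be wrong.

## 3. One Auction in Place of Two Formats

### 3.1. The Hybrid Auction and Its Guarantee

In the **hybrid auction**, each buyer abstains or submits a *cover* $x$ and a *score* $z$, with $r\le x\le z\le\bar x$. We call $\beta(x)$ her *firm bid*.

1. The $k$ highest scores win. Independent uniform tags break ties.
2. A winner who would also have won with score $x$ pays her firm bid $\beta(x)$.
3. Any other winner pays her *threshold score* $Y$. This is the $k$th highest rival score, or $r$ if fewer than $k$ rivals participate.

The choice $x=r$ is an ordinary second-price bid of $z$. The choice $x=z$ is an ordinary first-price bid of $\beta(z)$.

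**Lemma 1 (Undominated actions).** *A buyer with value $s<r$ has only one undominated action, abstention. For $s>r$, the undominated actions are exactly those with $\beta(x)<s$ and $z=\max\{x,s\}$.*

**Theorem 1 (Safety).** *The hybrid auction is safe. Its revenue guarantee holds in every play in which each buyer with value above $r$ submits a score at least equal to her value.*

A cover is fair insurance against the second price. If no cover exceeds its buyer's value, the allocation is unchanged and the seller breaks even by (1). A buyer who expects weak competition makes a low firm bid, but has no reason to lower her score. This removes the downside of first price.

Covers above value are the difficult case. They distort the allocation and displace buyers who might have paid more. The proof bounds each buyer's expected payment below by a convex function of her winning probability. It then shows that truthful ranking minimizes the sum of these bounds.

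### 3.2. Comparison with First Price under the Same Beliefs

Fix an affiliated kernel. Let $\hat H(t\mid s)$ be the subjective counterpart of $H$, and let $\rho(t\mid s)=\hat h(t\mid s)/\hat H(t\mid s)$. The standard first-price equilibrium bid and its revenue are
$$
b(s)=s-\int_r^s\exp\Big[-\int_y^s\rho(t\mid t)\,dt\Big]dy,\qquad
U^{FPA}=m\int_r^{\bar s}b(s)H(s)g(s)\,ds. \tag{2}
$$

A *monotone equilibrium* of the hybrid auction is a symmetric pure subjective equilibrium in undominated actions whose cover $x(s)$ is nondecreasing on $(r,\bar s]$. Write $z(s)=\max\{x(s),s\}$.

**Theorem 2 (Dominance over both formats).** *For every affiliated kernel:*

*(i) A monotone equilibrium exists.*

*(ii) Every monotone equilibrium has the second-price allocation. A winner of value $s>r$ pays, in objective expectation, a price $P(s)=\beta(z(s))$ that satisfies*
$$
P(s)\ \ge\ \max\{b(s),\beta(s)\}.
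$$
*Revenue is therefore at least $\max\{U^{FPA},U^{SPA}\}$, and is strictly larger if $b-\beta$ takes both signs.*

*(iii) If $b\ge\beta$ on $[r,\bar s]$, then $x(s)=\beta^{-1}(b(s))$ is a monotone equilibrium and reproduces the first-price outcome.*

An informed seller choosing between the two formats earns the larger of two integrals. The uninformed seller earns at least the integral of the larger integrand.

**Example 1.** Let $m=2$, $k=1$, $r=0$, and let $G$ be uniform on $[0,1]$. Then $\beta(x)=x/2$ on $[0,1]$, so firm bids up to $1/2$ count double in the ranking. Second price earns $1/3$.

If beliefs do not depend on value, $b(s)$ is the subjective mean of the rival's value conditional on its being below $s$. For $\hat g(t)\propto e^{\gamma t}$, first-price revenue tends to $0$ as $\gamma\to-\infty$ and to $2/3$ as $\gamma\to\infty$. The hybrid auction keeps this upside and never falls below $1/3$. If instead $\hat g$ strictly increases on $[0,1/2]$ but has mean below $1/2$, every monotone equilibrium strictly beats both formats.

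### 3.3. The Projection Specialization

For $\underline s>0$, the smooth projection kernel of Lu and Zhang (2026, Section 5.2) is
$$
\hat g(t\mid s)\propto g(t)\exp\big[-(\log t-\log s)^2/(2\theta^2)\big]. \tag{3}
$$
Gagnon-Bartsch et al. (2021) use a different solution concept. In their *naive play*, a buyer takes her part in an equilibrium of the game in which everyone shares her belief $\hat g(\cdot\mid s)$.

**Corollary 1.** *Let $k=1$ and let beliefs follow (3), for any $\theta>0$. Every monotone equilibrium of the hybrid auction earns at least $U^{FPA}>U^{SPA}$. Under naive play based on monotone equilibria, the hybrid auction earns at least the naive first-price revenue.*

Lu and Zhang's four-buyer calibration gives a sense of scale. At $\theta=0.3$, they report \$16.87 for reserve-optimized second price and at least \$21.05 for first price at a feasible reserve. Their best exhibited tailored rule earns \$21.59. At that first-price reserve, the hybrid auction earns at least \$21.05 in every monotone equilibrium without using $\theta$. If (3) is wrong, it still earns the second-price revenue at that reserve.

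## 4. Beyond First Price: Thick Markets and Small Errors

Throughout this section $k=1$. Abstention is recorded as a bid of $r$, and $\tau$ denotes the highest rival bid. Expectations appearing in the auction rules are objective and assume truthful rival bids.

### 4.1. Approaching the Informed Seller

In the **ticket auction**, each buyer abstains or submits a bid $v$ and a *personal reserve* $a$, with $r\le a\le v\le\bar s$. Let $A$ be the event that the empirical distribution function of her rivals' bids is within $m^{-1/4}$ of $G$, uniformly on $[r,\bar s]$. Define
$$
S(a)=\mathsf E\big[(a-\tau)^+\mathbf 1_A\big],\qquad
w(a)=\frac{S(a)}{\bar s}\exp\big[-m^{7/4}(\bar s-a)\big]. \tag{4}
$$

1. With probability $w(a)/m$, the buyer's ticket is drawn and she buys the object at $\min\{a,\tau\}$. These draws are mutually exclusive across buyers.
2. If no ticket is drawn, the highest bidder wins. She pays $\max\{a,\tau\}$ if her event $A$ occurs, and $\tau$ otherwise.

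The buyer thus gives up rent in the states the seller expects, in exchange for a small chance of a better price.

Let $s_{(1)}$ be the highest value. No mechanism with statewise participation earns more than $\mathsf E[s_{(1)}]$. This remains true if the seller knows beliefs, pays subsidies, and selects the equilibrium.

**Theorem 3 (Thick markets).** *The ticket auction is safe for every $m\ge2$. Fix $G$, $r$, and $c>0$. Suppose every buyer with value above $\bar s-c$ regards rival values as independent draws from a law $\hat G$ that has density at least $c$ on $[\underline s,\bar s]$ and satisfies $\sup_{[r,\bar s]}|\hat G-G|\ge c$. These laws may be private and may differ across buyers. Then revenue $U$ satisfies, uniformly over such beliefs and all consistent plays,*
$$
\mathsf E[s_{(1)}]-U=O(m^{-3/2}),\qquad
\frac{U-U^{SPA}}{\mathsf E[s_{(1)}]-U^{SPA}}=1-O(m^{-1/2}).
$$

By continuity, the hypothesis holds for any fixed kernel whose top row $\hat g(\cdot\mid\bar s)$ differs from $g$ somewhere on $[r,\bar s]$. This includes (3) for every $\theta$, and it includes buyers who underestimate competition.

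The premium itself shrinks at rate $1/m$, so the theorem concerns the share captured. That share does not tend to one under first price. For a fixed affiliated kernel, $\rho(t\mid t)=O(m)$ near $\bar s$, so (2) leaves high-value winners a rent of order at least $1/m$.

### 4.2. Strict Gains from Small Errors

Let $m\ge3$, and let $\omega$ be the second-highest bid among buyer 1's rivals. A *swap* consists of rational numbers $y<y'<a_0<a<a_1$ in $(r,\bar s)$ and a labeling $\{\Omega,\Omega'\}=\{[r,y],(y,y']\}$. It defines a discount event and a surcharge event,
$$
B=\{a<\tau\le a_1,\ \omega\in\Omega\},\qquad B'=\{a_0<\tau\le a,\ \omega\in\Omega'\}.
$$
Enumerate the swaps that satisfy
$$
\mathsf E\big[(a-\tau)\mathbf 1_{B\cup B'}\big]>0. \tag{5}
$$

In the **swap auction**, buyers abstain or bid in $[r,\bar s]$. Buyer 1 may also select one listed swap whose $a$ does not exceed her bid. If selected, the $j$th swap is activated with probability $2^{-j}$. Her price is $a$ when the swap is active and $B\cup B'$ occurs, and $\tau$ otherwise. She buys if she participates and her bid is at least that price. Otherwise the highest participating rival wins and pays the infimum of the bids with which he would have won.

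**Theorem 4 (Small errors).** *For $m\ge3$, the swap auction is safe. Suppose beliefs follow a kernel such that, for some $s>r$, the ratio $\hat G(y\mid s)/G(y)$ is not constant in $y\in(r,s)$. Then every consistent play earns strictly more than $U^{SPA}$.*

Affiliation is not needed. If beliefs do not depend on value, the condition says only that $\hat G\ne G$ somewhere on $[r,\bar s]$. The result is qualitative, and the gain may be very small.

For $m\ge3$, one auction has the properties of both Theorems 3 and 4. Before bidding, publicly select the swap auction with probability $1/m$ and the ticket auction otherwise. This adds only $O(m^{-2})$ to the shortfall.

## 5. Managerial Implications and Conclusion

*Let buyers choose the payment format, at fair terms.* Under an affiliated kernel, the hybrid auction's monotone equilibria earn at least as much as the better standard format. The operator need not know which format that is.

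*Use the data to estimate values.* Every rule above is computed from $G$, the market size, and the reserve. A wrong belief model or an unexpected equilibrium can reduce the gain, but undominated play cannot turn it into an expected loss.

*Offer contingent payments as options.* The seller can price each option so that she loses nothing in expectation when it is taken. Under the conditions of Theorem 3, buyers' own choices then deliver almost all that knowledge of their beliefs could deliver.

The guarantee is in expectation and relies on a correct $G$ and on independence across buyers. The first-price comparison covers symmetric monotone equilibria under a common affiliated kernel. We have not constructed one auction that satisfies Theorem 2 at every market size and also attains the limit in Theorem 3.

## Appendix: Technical Proofs

We use two published inequalities.

- **Hoeffding (1956).** Let $N$ be a sum of $m$ independent indicators with $\mathsf EN=mp$, and let $N^0$ be binomial $(m,p)$. Then $\mathsf Ef(N)\ge\mathsf Ef(N^0)$ for every concave $f$.
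- **Dvoretzky–Kiefer–Wolfowitz (DKW; Massart 1990).** The empirical distribution function $F_n$ of $n$ independent draws from $F$ satisfies $\Pr(\sup|F_n-F|>\epsilon)\le2e^{-2n\epsilon^2}$.

### Proof of Lemma 1

Prices are at least $r$. A buyer with $s<r$ therefore never gains by participating, and she loses when all rivals abstain.

Let $s>r$ and fix $x$. The score matters only when score $x$ would lose, and then the price is $Y\ge x$. In that case, score $\max\{x,s\}$ wins whenever $Y<s$ and loses whenever $Y>s$. It is thus optimal for all rival actions and tags. Any other score is strictly worse when $Y$ lies strictly between the two scores.

Abstention and covers with $\beta(x)\ge s$ never give a positive payoff, so $(r,s)$ dominates them. Of two remaining covers, the lower is strictly better when all rivals abstain. The higher is strictly better when $Y$ is just below it. Neither dominates the other. ∎

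### Proof of Theorem 1

By Lemma 1, an admissible winner pays either $\beta(x)\in[r,s)$ or $Y\in[r,s]$. It remains to prove the revenue bound when all buyers with values above $r$ submit scores at least equal to their values. In that case $Y_i\ge\tau_i$ for every $i$.

Let $T(u)=\max\{r,H^{-1}(u)\}$ be the quantile function of $\tau$, and define
$$
C(q)=\int_0^qT(u)\,du=rq+\int_r^{\bar s}\big(q-H(t)\big)^+dt. \tag{A1}
$$
Then $C(q)/q$ is nondecreasing, and $C(H(x))=\beta(x)H(x)$ on $[r,\bar s]$.

Let $Q_i$ be buyer $i$'s objective winning probability conditional on her action and tag. Its second-price counterpart is $Q_i^0=H(s_i)\mathbf 1(s_i>r)$, and $U^{SPA}=\sum_i\mathsf EC(Q_i^0)$.

*Step 1 (a payment bound).* Condition on buyer $i$'s action $(x,z)$ and tag. By independence, $\tau_i$ keeps its objective law. Put $X(y)=\beta(x)$ for $y\le x$ and $X(y)=y$ for $y>x$. This function is nondecreasing, and her price on winning is at least $X(Y_i)\ge X(\tau_i)$.

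The integral of $X(\tau_i)$ over any event of probability $q$ is at least $\int_0^qX(T(u))\,du$. If $q\le H(x)$, this equals $q\beta(x)\ge C(q)$. If $q>H(x)$, it equals $\beta(x)H(x)+\int_{H(x)}^qT=C(q)$. Hence revenue is at least $\sum_i\mathsf EC(Q_i)$.

*Step 2 (truthful ranking minimizes the bound).* At least as many units are sold as under second price, so $\sum_i\mathsf EQ_i\ge\sum_i\mathsf EQ_i^0$.

Fix $t\in(r,\bar s)$ and let $p=1-G(t)$. The expected number of participants exceeds $mp$, and tags make their ranking atomless. We can therefore choose a cutoff pair (score, tag) with exactly $mp$ participants above it in expectation.

Let $I_i$ indicate that buyer $i$ is above the cutoff, and let $N=\sum_iI_i$. Each $I_i$ depends only on $i$'s action and tag, so these indicators are independent. Exactly $\min\{k,N\}$ of the buyers above the cutoff win. Therefore
$$
\begin{aligned}
\sum_i\mathsf E\big(Q_i-H(t)\big)^+&\ge\sum_i\mathsf E\big[(Q_i-H(t))I_i\big]=\mathsf E\min\{k,N\}-mpH(t)\\
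&\ge\mathsf E\min\{k,N^0\}-mpH(t)=\sum_i\mathsf E\big(Q_i^0-H(t)\big)^+ .
\end{aligned}
$$
The second inequality is Hoeffding's. The last equality holds because $Q_i^0>H(t)$ exactly when $s_i>t$. Substituting into (A1) gives $\sum_i\mathsf EC(Q_i)\ge U^{SPA}$. ∎

### Proof of Theorem 2

*Step 1 (preliminaries).* The density $\hat h(t\mid s)$ is a constant multiple of $\hat G^{m-1-k}(1-\hat G)^{k-1}\hat g$. For $s'>s$, affiliation makes the ratio of each factor at $s'$ to the same factor at $s$ nondecreasing in $t$. Thus the subjective laws of $\tau$, including any atom at $r$, have monotone likelihood ratios. It follows that $\rho(t\mid s)$ is nondecreasing in $s$. It is also positive for $t\in(r,\bar s)$.

The bid (2) satisfies $b(r)=r$, $b(t)<t$ for $t>r$, and $b'(t)=\rho(t\mid t)(t-b(t))$. The derivative in $t$ of $(s-b(t))\hat H(t\mid s)$ is
$$
\hat H(t\mid s)\big[(s-b(t))\rho(t\mid s)-(t-b(t))\rho(t\mid t)\big].
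$$
This is nonnegative for $t<s$ and nonpositive for $t>s$, so $b$ is a first-price equilibrium.

We also need the linkage inequality
$$
b(x)\hat H(x\mid s)+\int_x^st\,d\hat H(t\mid s)\ \ge\ b(s)\hat H(s\mid s),\qquad r\le x\le s. \tag{A2}
$$
It is an equality at $x=s$. The derivative of its left side in $x$ is $(x-b(x))\hat H(x\mid s)[\rho(x\mid x)-\rho(x\mid s)]\le0$, which proves it.

Apart from ties, cover $x$ with score $\max\{x,s\}$ yields
$$
u(x,s,Y)=(s-\beta(x))\mathbf 1(Y\le x)+(s-Y)^+\mathbf 1(Y>x).
$$
By the proof of Lemma 1, only deviations of this form need checking.

*Step 2 (a perturbed fixed point).* Let $\mathcal X$ be the set of nondecreasing functions $\chi$ on $(r,\bar s]$ with $r\le\chi(t)\le\beta^{-1}(t)$. It is convex and compact in $L^1$. For $\epsilon>0$ and $\chi\in\mathcal X$, set
$$
Y=\max\{\chi(\tau),\tau\}+\epsilon(\tau-r)\ \text{ if }\tau>r,\qquad Y=r\ \text{ if }\tau=r,
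$$
and define $V_\epsilon(x,s;\chi)=\hat{\mathsf E}_s[e^{\epsilon s\tau}u(x,s,Y)]$.

On $\{\tau>r\}$, the variable $Y$ is strictly increasing in $\tau$ and hence atomless. Monotone functions that converge in $L^1$ converge almost everywhere. Dominated convergence therefore makes $V_\epsilon$ jointly continuous in $(x,\chi)$.

Because $Y\to r$ as $\tau\downarrow r$, cover $r$ has positive value for every $s>r$. So maximizers exist, and each satisfies $\beta(x)<s$.

We claim that every selection of maximizers is nondecreasing. Suppose $s<s'$, $x'$ is optimal for $s$, and $x<x'$. The difference $\Delta_s=u(x',s,Y)-u(x,s,Y)$ is
$$
\Delta_s=\begin{cases}\beta(x)-\beta(x'),&Y\le x,\\ \min\{s,Y\}-\beta(x'),&x<Y\le x',\\ 0,&Y>x'.\end{cases}
$$
It is strictly negative for $\tau$ near $r$, and its weighted expectation at $s$ is nonnegative. By the display, there is therefore a $t_0\in(r,\bar s)$ with $\Delta_s\le0$ for $\tau<t_0$ and $\Delta_s\ge0$ for $\tau>t_0$.

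Let $L(\tau)$ be the ratio of the weighted measure at $s'$ to that at $s$. It is strictly increasing. Thus $(L(\tau)-L(t_0))\Delta_s\ge0$, strictly with positive probability, and the weighted expectation of $\Delta_s$ at $s'$ is positive. Since $\Delta_{s'}\ge\Delta_s$, type $s'$ strictly prefers $x'$ to $x$. This proves the claim.

The maximizer is consequently unique at all but countably many values, and it defines a map from $\mathcal X$ to itself. Joint continuity of $V_\epsilon$ and dominated convergence make this map continuous. Schauder's theorem gives a fixed point $\chi_\epsilon$. Take a version that is optimal at every $s$.

*Step 3 (existence).* By Helly's theorem, $\chi_\epsilon\to\chi\in\mathcal X$ pointwise along a sequence $\epsilon\downarrow0$. Let $z(t)=\max\{\chi(t),t\}$ and $z(r)=r$.

Suppose $z$ equals a constant $z^*$ on an interval $(s_1,s_2)$. Then $\chi=z^*\ge s_2$ there, and $\beta(z^*)\le s_1$. Fix $s$ in the interval. In the perturbed problem, her optimal cover pays zero whenever $\tau>s$. Her limiting optimal payoff is thus at most $(s-\beta(z^*))\hat H(s\mid s)$. For small $\delta>0$, cover $z^*+\delta$ gives at least $(s-\beta(z^*+\delta))\hat H(s_2\mid s)$ in the limit. This is larger, a contradiction.

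Hence $z$ is strictly increasing, and $z(\tau)$ is atomless on $\{\tau>r\}$. By dominated convergence,
$$
V_\epsilon(x_\epsilon,s;\chi_\epsilon)\to\hat{\mathsf E}_s\,u(x,s,z(\tau))\qquad\text{whenever }x_\epsilon\to x.
$$
So $\chi(s)$ is a best response at every $s>r$. Its payoff is positive, which gives $\beta(\chi(s))<s$. Values at most $r$ optimally abstain. This proves (i).

*Step 4 (equilibrium prices).* Take any monotone equilibrium. If its score were constant on an interval, a buyer inside the interval would have $x=z$ and $\beta(x)<s$. She would lose a tie with positive subjective probability, so a small increase in both numbers would be profitable. Thus $z$ is strictly increasing and the allocation is that of second price. Set $z(r)=r$, so that $Y=z(\tau)$.

If $x(s)\ge s$, a winner of value $s$ pays $\beta(z(s))$.

Now suppose $x:=x(s)<s$. Monotonicity of covers gives $z(t)\le x$ for $t\le x$, and $z(t)=t$ on $[x,s]$. She pays $\beta(x)$ when $\tau\le x$, and $\tau$ when $x<\tau<s$. By (1), her objective expected price is $\beta(s)=\beta(z(s))$.

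In both cases $P(s)=\beta(z(s))\ge\beta(s)$.

*Step 5 (comparison with $b$).* Let $D=b-P$, with $P(r)=r$. Suppose first that $x:=x(s)<s$. Raising the cover to $s$ leaves the winning event unchanged, so equilibrium requires
$$
\beta(x)\hat H(x\mid s)+\int_x^st\,d\hat H(t\mid s)\le\beta(s)\hat H(s\mid s).
$$
By Step 4, $P(x)=\beta(x)$ and $P(s)=\beta(s)$. Subtracting from (A2) gives $D(x)\hat H(x\mid s)\ge D(s)\hat H(s\mid s)$. Consequently
$$
x(s)<s\ \text{ and }\ D(s)>0\quad\Longrightarrow\quad D(x(s))>D(s). \tag{A3}
$$

Assume, for a contradiction, that $D>\kappa$ somewhere for some $\kappa>0$. Let $s^*=\inf\{s:D(s)>\kappa\}$. Since $D(s)\le b(s)-r$, we have $s^*>r$.

As $b$ is continuous and $P$ is nondecreasing, $D$ can jump only downward. It follows that $D(s^*)=\kappa$, and that some sequence $s_n\downarrow s^*$ has $D(s_n)>\kappa$. Because $D\le\kappa$ on $[r,s^*]$, (A3) forces $x(s^*)\ge s^*$. Type $s^*$ thus pays exactly $P(s^*)$ whenever she wins.

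She could instead set both numbers to $z(s_n)$. Equilibrium gives
$$
(s^*-P(s_n))\hat H(s_n\mid s^*)\le(s^*-P(s^*))\hat H(s^*\mid s^*).
$$
Rearranging and taking limits,
$$
\liminf_n\frac{P(s_n)-P(s^*)}{s_n-s^*}\ge\rho(s^*\mid s^*)\big(s^*-b(s^*)+\kappa\big)>b'(s^*).
$$
Hence $D(s_n)<\kappa$ for large $n$, a contradiction. Therefore $P\ge b$.

Revenue is $m\int_r^{\bar s}PHg$. The revenue claims in (ii) follow, with strictness coming from continuity of $b-\beta$.

*Step 6 (part (iii)).* Let rivals use $x=z=\beta^{-1}\circ b$, so that $z(t)\ge t$. Covers above $z(\bar s)$ only raise the price. For $\xi\in[r,\bar s]$, cover $z(\xi)$ gives type $s$ at most
$$
(s-b(\xi))\hat H(\xi\mid s)+\int_\xi^{\bar s}(s-t)^+\,d\hat H(t\mid s).
$$
This is at most her prescribed payoff $(s-b(s))\hat H(s\mid s)$. For $\xi\ge s$ this follows from the first-price equilibrium, and for $\xi<s$ from (A2). ∎

### Proof of Corollary 1

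The only term in the logarithm of (3) that involves both variables is $\log t\log s/\theta^2$, so the kernel is affiliated. The ratio $\hat g(t\mid s)/g(t)$ strictly increases in $t$ on $[\underline s,s]$. Hence $\rho(t\mid s)>h(t)/H(t)$ for $r<t\le s$. Comparing (1) with (2) gives $b>\beta$ on $(r,\bar s]$, and Theorem 2 gives the first claim.

For naive play, fix $s>r$. Apply Theorem 2 to the kernel whose rows all equal $\hat g(\cdot\mid s)$. The buyer's score satisfies $\beta(z)\ge b^N(s)$, where $b^N(s)$ is her naive first-price bid. The same inequality for $\rho$ gives $b^N(s)>\beta(s)$. So $z>s$, and therefore $x=z$. The seller receives the highest firm bid, which is at least the highest naive first-price bid. ∎

### Proof of Theorem 3

*Step 1 (undominated actions).* Values below $r$ abstain. Let $s>r$. The action $(v,a)=(s,r)$ carries no ticket and yields $(s-\tau)^+$ unless a rival's ticket is drawn. It dominates abstention.

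An action with $a>s$ never yields more, and it yields strictly less when $s<\tau<v$. It too is dominated. Given $a\le s$, bids $v$ and $s$ lead to different outcomes only when $\tau$ lies between them, and the price is then $\tau$. So $v\ne s$ is dominated.

Admissible buyers therefore choose $v=s$ and $a\le s$, and all prices lie in $[r,s]$.

*Step 2 (safety).* Put $a_i=r$ for abstainers. If no ticket is drawn, revenue equals second-price revenue plus $\sum_i(a_i-\tau_i)^+\mathbf 1_{A_i}$. Drawing a ticket lowers revenue by at most $\bar s$. Independence and (4) give
$$
U\ge U^{SPA}+\sum_i\mathsf E\Big[S(a_i)-\frac{\bar s\,w(a_i)}m\Big]\ge U^{SPA}+\Big(1-\frac1m\Big)\sum_i\mathsf ES(a_i). \tag{A4}
$$

*Step 3 (high values choose high personal reserves).* All constants below depend only on $G$, $r$, and $c$. Let $R(a)=\mathsf E(a-\tau)^+=\int_r^aG^{m-1}$. By DKW, $\Pr(A^c)\le2e^{-\sqrt m}$, so
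$$
S(a)\ge R(a)-2\bar se^{-\sqrt m}. \tag{A5}
$$

Take $m$ large and $s\ge\bar s-m^{-7/8}$. Put $\delta=m^{-3/2}$ and $a^*=s-\delta/2$. Since $g$ is bounded,
$$
R(a^*)\ge m^{-1}G(a^*-1/m)^{m-1}\ge e^{-O(m^{1/8})}.
$$
Then (A5) and (4) give $w(a^*)\ge e^{-O(m^{7/8})}$.

On $A$, the rivals' empirical distribution is at distance at least $c-m^{-1/4}$ from $\hat G$. DKW gives $\widehat{\Pr}(A)\le2e^{-c^2m}$ for large $m$.

Consider any conjecture with undominated rival actions. The buyer's gain from $(s,a)$ over $(s,r)$ is
$$
\Gamma(a)=\frac{w(a)}m\,\hat{\mathsf E}\big(\min\{s,\tau\}-a\big)^+-\hat{\mathsf E}\big[q(a)\,(a-\tau)^+\mathbf 1_A\big].
$$
Here $q(a)\in[0,1]$ is the probability, given all actions, that no ticket is drawn. The function $\Gamma$ is continuous on $[r,s]$ and attains its maximum.

The density bound gives $\widehat{\Pr}(\tau\ge s-\delta/4)\ge c\delta/4$. Hence
$$
\Gamma(a^*)\ge\frac{w(a^*)}m\cdot\frac{c\delta^2}{16}-2\bar se^{-c^2m}.
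$$
For $a\le s-\delta$, monotonicity of $S$ gives
$$
\Gamma(a)\le\frac{\bar s\,w(a)}m\le\frac{w(a^*)}m\,\bar s\,e^{-m^{1/4}/2}.
$$
Because $w(a^*)\ge e^{-O(m^{7/8})}$, the first bound exceeds the second for all large $m$. Every best response therefore has $a>s-\delta$.

*Step 4 (summing).* The total second-price rent is
$$
\mathcal R=m\int_r^{\bar s}Rg=\int_r^{\bar s}m(1-G)G^{m-1}=\Theta(1/m),
$$
because $g$ is bounded above and away from zero. Also, $\mathsf E[s_{(1)}]-U^{SPA}$ lies between $\mathcal R$ and $\mathcal R+rG(r)^m$.

Values below $\bar s-m^{-7/8}$ contribute at most $m\bar s\,G(\bar s-m^{-7/8})^{m-1}=o(m^{-2})$ to $\mathcal R$. For higher values, Step 3 and (A5) give
$$
S(a)\ge R(s)-\delta G(s)^{m-1}-2\bar se^{-\sqrt m}.
$$
Since $m\int G^{m-1}g\le1$, we obtain $\sum_i\mathsf ES(a_i)\ge\mathcal R-\delta-o(m^{-2})$. Substituting into (A4) proves both estimates. ∎

### Proof of Theorem 4

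*Step 1 (undominated actions).* Fix the activation outcome. For each $\omega$, buyer 1's price $X(\tau,\omega)$ is nondecreasing in $\tau$. A rival can win only with the highest rival bid, and $\omega$ then does not depend on his bid. He therefore wins above a threshold that he cannot affect, and he pays that threshold.

Truthful bidding, with abstention below $r$, is thus dominant for each rival. Other actions are strictly worse at some profile with no active swap.

The same holds for buyer 1 when she selects no swap or a swap with $a\le s$. A swap with $a>s$ gives her $s-a<0$ on $B\cup B'$ when active, and leaves her price at $\tau$ otherwise. It is dominated by a truthful bid without a swap. Admissible prices therefore lie between $r$ and the winner's value.

*Step 2 (safety).* Suppose a swap with $a\le s$ is active. On $B\cup B'$ revenue is $a$, while second-price revenue is at most $\tau$.

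Elsewhere, either buyer 1 buys at $\tau$ or the highest rival wins. That rival's threshold is at least $\max\{s,\omega\}$, because $X(t,\omega)>s\ge a$ implies $t>s$. He therefore pays at least the second price.

Thus revenue is at least second-price revenue plus $(a-\tau)\mathbf 1_{B\cup B'}$. By independence and (5), the auction is safe. It earns strictly more than $U^{SPA}$ if a swap is selected with positive probability.

*Step 3 (some swap is attractive).* Take $s$ as in the statement. By continuity, there are rationals $r<y<y'<a<s$ with $\hat G(y\mid s)/G(y)\ne\hat G(y'\mid s)/G(y')$.

Let $\nu$ and $\hat\nu$ be the objective and subjective laws of the highest of $m-2$ truthful bids. The ratio $\hat\nu/\nu$ differs between $[r,y]$ and $(y,y']$. Label these intervals so that
$$
\lambda:=\frac{\hat\nu(\Omega)}{\nu(\Omega)}>\frac{\hat\nu(\Omega')}{\nu(\Omega')}=:\lambda'.
$$

The objective expected discount and surcharge are
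$$
J=(m-1)\nu(\Omega)\int_a^{a_1}(t-a)g(t)\,dt,\qquad J'=(m-1)\nu(\Omega')\int_{a_0}^a(a-t)g(t)\,dt.
$$
Both are positive and continuous in the endpoints, and both vanish as the endpoints approach $a$. We can therefore let rational $a_0\uparrow a$ and $a_1\downarrow a$ so that $J'/J\to\sqrt{\lambda/\lambda'}>1$.

Continuity of $\hat g/g$ at $a$ makes the subjective ratio $\hat J'/\hat J$ tend to $\sqrt{\lambda'/\lambda}<1$. Some swap with $a_1<s$ thus satisfies (5) and is strictly preferred by type $s$ to no swap. By continuity, it is also strictly preferred on an interval of values containing $s$.

Under every permitted conjecture rivals bid truthfully, so this preference does not depend on the conjecture. The gain from swap $j$ is at most $2^{-j}\bar s$, so a best swap exists for each of these types. In every consistent play they select a swap, and Step 2 gives the strict inequality. ∎
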